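# The Oracle Property of Semiparametric Quadratic Inference Functions in Ultra-high Dimensions under Two Moments and a Sharp Design Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Longitudinal health studies record correlated responses together with very many covariates, whose distribution is often irregular. For generalized partially linear single-index models, we prove the oracle property without a density for the index, smooth projections on the index, or light-tailed errors. We assume a fixed number of visits, sub-Gaussian covariates, an identifiable model, a link with more than $5/2$ derivatives, polynomial limits on sparsity, and an index that does not concentrate on a few short intervals. The squared errors need only be conditionally uniformly integrable. Under a small-ball information condition on sparse directions, a linearized and truncated quadratic inference function selects the important variables among $p+q$ covariates from $n$ subjects whenever the smallest signal is of larger order than $\sqrt{\log(p+q)/n}$. The refitted estimator is asymptotically normal. Conversely, if the information condition fails on the important variables, no estimator has an oracle property that persists under root-$n$ changes of the parameters and removal of a small part of the population. We evaluate the condition exactly for a design of independent genotypes. The procedure uses exhaustive searches.

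*Keywords:* Heavy tails; Longitudinal data; Model selection; Oracle property; Single-index model.

## 1. Introduction

Cohort studies follow participants over several visits and record genetic and clinical variables whose number can far exceed the number of participants. The analyst wants a list of the relevant factors and valid confidence intervals for their effects. An estimator has the oracle property if it finds this list with probability tending to one and is asymptotically normal as though the list had been given [13].

Green et al. [16] studied this problem for the generalized partially linear single-index model [7], using the quadratic inference function (QIF) of Qu et al. [24]. Suppose there are $n$ subjects, $p+q$ covariates of which $s$ are important, and $H$ spline basis functions. Their Theorem 3 states the oracle property for a local minimizer of a penalized QIF. It assumes sub-Gaussian errors, a well-conditioned spline Gram matrix, smooth projections of the covariates on the index, and nonsingular information. Its growth condition forces $s=o(n^{1/4})$ and link smoothness $d>5/2$, and the signals must be of larger order than $(H+s)/\sqrt n$.

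Related work has similar requirements. Green et al. [15] treat the same model by spline estimating equations. Cui et al. [11] consider independent responses and an ultra-high dimensional index. They assume eight error moments, Lipschitz conditional means, and an index density bounded away from zero. Zhang et al. [27] also assume such a density, for longitudinal data in fixed dimension. Radchenko [25] gives convergence rates for high-dimensional single-index models, and Fang et al. [14] develop high-dimensional QIF inference with a known link. Selection under heavy tails has been studied in linear models [20, 21].

These conditions exclude natural designs. An index that sums many comparable independent covariates is nearly Gaussian on a growing range, so it cannot have a density bounded below. An index made of genotypes has no density at all. Moreover, the QIF is attractive because it specifies only two moments, and sub-Gaussian errors are a much stronger assumption.

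We improve Theorem 3 of [16] in three ways, under the regularity assumptions of Section 4.

1. Its three design conditions are replaced by mild anti-concentration of the index and one information condition. On the important variables, this condition is also necessary for a locally uniform form of the oracle property.
2. Sub-Gaussian errors are replaced by uniformly integrable squared errors.
3. Signals of any order larger than $\sqrt{\log(p+q)/n}$ suffice, which is optimal. The sparsity may grow almost as fast as $\{n/\log(p+q)\}^{(d-1)/(2d-1)}$, and this exponent exceeds $3/8$.

Our criterion differs from that of [16], for a reason given in Section 2.2. We treat a globally defined estimator rather than an unspecified local minimizer, and we use some assumptions that [16] does not state. These are global identifiability, sub-Gaussian sparse combinations of covariates, a bounded linear coefficient vector, conditional versions of the moment assumptions, and an information condition on unimportant covariates.

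Several ingredients are borrowed. The pilot estimator adapts Audibert and Catoni [2], and truncation of scores follows Catoni [8]. Sample splitting, trimming and estimation of the working correlation are classical [3, 4, 18]. Bounding the worst-case bias by a ridge penalty is familiar in partially linear models [1, 17]. The information condition is a small-ball condition in the spirit of Mendelson [19], and the converse uses median unbiasedness as in Pfanzagl [23].

## 2. Quadratic Inference Function for General Longitudinal Designs

### 2.1. Model

We observe i.i.d. subjects $(Y_i,X_i,Z_i)$, $i=1,\dots,n$, at a fixed number $T$ of visits, with $X_{it}\in\mathbb R^p$, $Z_{it}\in\mathbb R^q$ and

$$E(Y_{it}\mid X_i,Z_i)=\mu(h_{0it}),\qquad h_{0it}=\eta(X_{it}^{\mathrm T}\beta_0)+Z_{it}^{\mathrm T}\gamma_0,\qquad |\beta_0|=1. \tag{1}$$

The function $\mu$ is known and $\eta$ is unknown. We condition on all visits, as is usual with a nondiagonal working correlation [22]. The dimensions, parameters and distributions may depend on $n$.

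We drop $i$ for a generic subject, apply functions to vectors componentwise, and denote derivatives by dots. The Euclidean norm is $|\cdot|$, we put $|z|_\Omega^2=z^{\mathrm T}\Omega z$, and $\|\cdot\|$ is the $L^2$ norm over a generic subject. Write $\epsilon=Y-\mu(h_0)$, $U_t=X_t^{\mathrm T}\beta_0$ and $A_0=\operatorname{diag}\dot\mu(h_0)$.

The vector $\zeta_0=(\beta_0,\gamma_0)$ has support $S$ of size $s$, and $b_n=\min_{j\in S}|\zeta_{0j}|$. We identify $\beta$ with $(\beta,0)\in\mathbb R^{p+q}$ when convenient. Let $k\ge s$ be a known bound, call a vector *sparse* if it has at most $4k$ nonzero entries, and put $\Lambda=\log(2+p+q)$.

Fix $d>5/2$, and let $\|f\|_d$ be the norm of $f(u)/(1+u^2)$ in the Sobolev space $H^d(\mathbb R)$. It is finite for every bounded function with Hölder smoothness greater than $d$. For a known $M$, the parameter space is

$$\Theta=\{\alpha=(\zeta,f):\ |\beta|=1,\ |\gamma|\le M,\ |\operatorname{supp}\zeta|\le k,\ \|f\|_d\le M\},$$

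and $h_{\alpha,t}=f(X_t^{\mathrm T}\beta)+Z_t^{\mathrm T}\gamma$. Since $(\beta,f)$ and $(-\beta,f(-\,\cdot))$ give the same model, all results are up to this sign. We state them for the version with $\beta^{\mathrm T}\beta_0\ge0$.

### 2.2. Quadratic Inference Function and Estimation

The usual QIF is $\bar g^{\mathrm T}W^{-1}\bar g$, where $\bar g$ and $W$ are the sample mean and second moment of score vectors $g_1,\dots,g_n$. When these have more than $n$ components, $W$ is singular [10]. A generalized inverse does not help: if the $g_i$ are linearly independent, then $\bar g^{\mathrm T}W^+\bar g=1$ whatever the parameter. The criterion must therefore be modified in ultra-high dimension. We linearize at a pilot estimate and use a model-based weight.

*Pilot.* Let $n_0=\lfloor n/\log n\rfloor$ and $m=\lceil\log n\rceil$. Take a smallest set $\mathcal N\subset\Theta$ that approximates every point of $\Theta$ within $1/n$ in $\zeta$, and within $n^{-d/(2d+1)}$ in $f$ uniformly on $[-m,m]$. With $\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$ and $\vartheta=(\log n)^{-3}$, put

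$$\Pi(\alpha,\alpha')=\sum_{i\le n_0}\psi\big(\vartheta|Y_i-\mu(h_{\alpha,i})|^2-\vartheta|Y_i-\mu(h_{\alpha',i})|^2\big).$$

The pilot $\tilde\alpha=(\tilde\zeta,\tilde\eta)$ minimizes $\max_{\alpha'\in\mathcal N}\Pi(\alpha,\alpha')$ over $\mathcal N$. Write $\tilde h=h_{\tilde\alpha}$, $\tilde U_t=X_t^{\mathrm T}\tilde\beta$ and $\tilde A=\operatorname{diag}\dot\mu(\tilde h)$.

Let $\tilde R$ be the sample second moment matrix of $\tilde A^{-1/2}\{Y-\mu(\tilde h)\}$ over the next $n_0$ subjects. Its target is $R=E(A_0^{-1/2}\epsilon\epsilon^{\mathrm T}A_0^{-1/2})$. All later sums over $i$ use the remaining $N=n-2n_0$ subjects.

*Trimming.* Given a measure $\nu$ and a width $\delta$, divide the line into cells $[j\delta,(j+1)\delta)$ and into blocks of $m^3$ consecutive cells. A cell is *regular* if its mass lies in $[\delta/m^2,m\delta]$. A block is *retained* if it lies in $[-m,m]$ and has at least $2\lceil d\rceil$ regular cells. Let $\mathcal K(\nu,\delta,m)$ be the union of the regular cells in retained blocks.

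We use $\mathcal K=\mathcal K(\hat\nu,\delta_n,m)$, where $\hat\nu$ is the empirical distribution of the $\tilde U_{it}$, and we retain the visits with $\tilde U_{it}\in\mathcal K$. Let $\Omega_i$ be the inverse of the submatrix of $\tilde A_i^{-1/2}\tilde R\tilde A_i^{-1/2}$ on the retained visits, padded with zeros.

*Criterion.* Define working responses and the rows of a $T\times(p+q)$ matrix $\tilde D_i$ by

$$y_{it}=\frac{Y_{it}-\mu(\tilde h_{it})}{\dot\mu(\tilde h_{it})},\qquad \tilde D_{it}=\big(\dot{\tilde\eta}(\tilde U_{it})(X_{it}-\tilde U_{it}\tilde\beta)^{\mathrm T},\ Z_{it}^{\mathrm T}\big).$$

Note that $\tilde D_i\tilde\beta=0$. For an array $z=(z_i)$ of $T$-vectors and a tuning parameter $K_n$, let $f_z$ minimize

$$N^{-1}\sum_i|z_i-f(\tilde U_i)|_{\Omega_i}^2+K_n^{-2}\|f\|_d^2. \tag{2}$$

By the normal equations, $\langle z,z'\rangle=N^{-1}\sum_i\{z_i-f_z(\tilde U_i)\}^{\mathrm T}\Omega_iz_i'$ is a symmetric bilinear form, and $\langle z,z\rangle$ is the minimum of (2). When $z=\tilde Dv$ we write $f_v$ for $f_z$, and we set $w_i(v)=\Omega_i\{\tilde D_iv-f_v(\tilde U_i)\}$.

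Define a matrix $\Gamma$, a linear functional $\Psi$ and the criterion $Q_n$ by

$$u^{\mathrm T}\Gamma v=\langle\tilde Du,\tilde Dv\rangle+(\tilde\beta^{\mathrm T}u)(\tilde\beta^{\mathrm T}v),\qquad \Psi(v)=N^{-1}\sum_iw_i(v)^{\mathrm T}y_i+v^{\mathrm T}\Gamma\tilde\zeta,$$

$$Q_n(\zeta)=\zeta^{\mathrm T}\Gamma\zeta-2\Psi(\zeta). \tag{3}$$

Up to a constant, $Q_n$ equals $\bar g^{\mathrm T}W^+\bar g+(\tilde\beta^{\mathrm T}\beta-1)^2$. Here $\bar g_j=\langle\tilde De_j,y-\tilde D(\zeta-\tilde\zeta)\rangle$ and $W_{jl}=\langle\tilde De_j,\tilde De_l\rangle$, and the $e_j$ are the coordinate vectors.

Let $\check\zeta$ minimize $Q_n$ over vectors vanishing off $S$. Rescaling its index part to unit length gives the *oracle estimator* $\hat\zeta_{(s)}$. For $a\in\mathbb R^S$, its variance estimator is

$$\hat\sigma^2(a)=N^{-1}\sum_i\{w_i(\Gamma_{SS}^{-1}a)^{\mathrm T}y_i\}^2.$$

Here and below, subvectors are padded with zeros.

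## 3. Penalized and Truncated Quadratic Inference Functions for Ultra-high Dimensional Data

For light-tailed errors we minimize

$$Q_P(\zeta)=Q_n(\zeta)+\sum_jq_\lambda(|\zeta_j|) \tag{4}$$

over vectors with at most $k$ nonzero entries. The SCAD penalty $q_\lambda$ [13] is nondecreasing, equals $\lambda x$ on $[0,\lambda]$, and equals $2.35\lambda^2$ beyond $3.7\lambda$.

For heavy-tailed errors we truncate the score separately in each direction, at a level that depends on how many variables are being tested. Let $\Psi_l(v)$ be $\Psi(v)$ with each $w_i(v)^{\mathrm T}y_i$ clipped at $\pm\sqrt{n/(l\Lambda)}$. For each set $J$ of coordinates, fix a $1/2$-net $\mathcal U_J$ of the unit sphere of $\mathbb R^J$ with at most $5^{|J|}$ points. For a candidate model $S'$, put $v(S',u)=u-\Gamma_{S'S'}^+(\Gamma u)_{S'}$ and

$$Q^*(S')=\max_{J\cap S'=\emptyset,\ 1\le|J|\le k}\ \max_{u\in\mathcal U_J}\ |J|^{-1}\,\Psi_{|J|}\big(v(S',u)\big)^2, \tag{5}$$

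where an empty maximum is zero. The selected model $\hat S$ is a smallest set with $|S'|\le k$ and $Q^*(S')\le\lambda^2$.

The *refitted estimator* $\hat\zeta$ repeats all of Section 2.2 using only the covariates in $\hat S$, with $k=|\hat S|$.

## 4. Asymptotic Properties

The letters $c,C$ denote positive constants that do not depend on $n$. The symbols $\tilde O$ and $\tilde O_p$ allow a fixed power of $\log n$, and "w.h.p." means with probability tending to one.

Our conditions involve a *resolution* $\tau_n\ge n^{-1/2}$, which is the accuracy required of the coefficients. Normality needs $\tau_n=n^{-1/2}$, whereas selection allows a coarser resolution. Put

$$r_n=\tau_n+\sqrt{k\Lambda/n}+n^{-d/(2d+1)}.$$

Random variables $V_n$ are *spread at scale* $\delta_n$ if $P(V_n\in B_n)\to0$ whenever $B_n$ is a union of $o(1/\delta_n)$ intervals of length $\delta_n$.

Let $D$ have rows $(\dot\eta(U_t)X_t^{\mathrm T},Z_t^{\mathrm T})$, and define

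$$\mathcal J_n(K)=\inf\big\{E\min(1,|Dv-f(U)|^2):\ v\text{ sparse},\ |v|=1,\ v\perp\beta_0,\ \|f\|_d\le K\big\}.$$

We make the following assumptions.

**(A1)** The variables $(X_t^{\mathrm T},Z_t^{\mathrm T})v$ are sub-Gaussian, uniformly over $n$, $t$ and sparse unit vectors $v$.

**(A2)** $\|\eta\|_d\le M-1$ and $|\gamma_0|\le M-1$.

**(A3)** $\operatorname{Cov}(\epsilon\mid X,Z)\succeq cI$, and $E\{|\epsilon|^21(|\epsilon|>x)\mid X,Z\}\to0$ as $x\to\infty$, uniformly in $n$ and $(X,Z)$.

**(A4)** $c\le\dot\mu\le C$ and $|\ddot\mu|\le C$.

**(A5)** If $\alpha_n=(\zeta_n,f_n)\in\Theta$ and $\|h_{\alpha_n}-h_0\|\to0$, then $|\zeta_n-\zeta_0|\to0$.

**(A6)** Each $U_t$ is spread at scale $\delta_n$, where $r_n\le\delta_n^d$ and $\delta_n^{d-1}r_n\le n^{-c}\tau_n$.

**(A7)** $\inf_{L>0}\liminf_n\mathcal J_n(L/\tau_n)>0$.

Condition (A7) says that a change of size $\tau_n$ in the coefficients cannot be imitated, on almost all of the population, by a bounded change in the link. By a diagonal argument, it gives $\liminf_n\mathcal J_n(L_n/\tau_n)>0$ whenever $L_n\to\infty$ slowly enough. We fix such a sequence with $1\le L_n\le\log n$, and use $K_n=L_n/\tau_n$ in (2).

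The usual nonsingularity condition is $\inf_fE|Dv-f(U)|^2\ge c$ for the same vectors $v$, with $f$ ranging over all measurable functions. By Lemma 5 it implies (A7), and then any $L_n\to\infty$ in the stated range may be used. For the logit and log links with a bounded true predictor, (A4) holds after redefining $\mu$ outside an interval that contains the range of the predictor.

A fixed absolutely continuous law is spread at every scale, as is any sequence of laws with uniformly bounded densities. One may then take $\delta_n=r_n^{1/d}$, and (A6) reduces to

$$k\Lambda\le n^{\frac{d-1}{2d-1}-c}\ \text{ if }\tau_n=n^{-1/2},\qquad k\le n^{-c}(n/\Lambda)^{\frac{d-1}{2d-1}}\ \text{ if }\tau_n=\sqrt{\Lambda/n}. \tag{6}$$

We first treat the pilot and oracle estimators.

**Theorem 1.** *(Convergence rate of pilot estimator.) Under (A1)–(A7),*

$$\|\tilde h-h_0\|+|\tilde\zeta-\zeta_0|+\|(\eta-\tilde\eta)(\tilde U)\|=\tilde O_p(r_n),\qquad \tilde R-R=o_p(1).$$

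Let $\Omega_0=A_0^{1/2}R^{-1}A_0^{1/2}$. Define a matrix $\mathcal I$ on $\mathbb R^S$ by $v^{\mathrm T}\mathcal Iv=\inf_fE|Dv-f(U)|_{\Omega_0}^2$, with the infimum over measurable $f$. Note that $\mathcal I\beta_0=0$.

**Theorem 2.** *(Asymptotic normality of oracle estimator.) Assume (A1)–(A7) with $\tau_n=n^{-1/2}$. For any unit vectors $a\in\mathbb R^S$ orthogonal to $\beta_0$, we have $c\le\hat\sigma(a)\le C$ w.h.p., and*

$$\sqrt n\,a^{\mathrm T}(\hat\zeta_{(s)}-\zeta_0)/\hat\sigma(a)\xrightarrow{d}N(0,1). \tag{7}$$

*If also $\operatorname{Cov}(\epsilon\mid X,Z)=A_0^{1/2}RA_0^{1/2}$ and $\mathcal I+\beta_0\beta_0^{\mathrm T}\succeq cI$, then $\hat\sigma^2(a)\le a^{\mathrm T}\mathcal I^+a+o_p(1)$.*

The quantity $a^{\mathrm T}\mathcal I^+a$ is the usual semiparametric variance bound [9]. Thus, when the true correlation does not depend on the covariates, no efficiency is lost by omitting the basis matrices of the QIF.

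We next turn to unknown $S$. The *oracle model* is (1) with only the covariates in $S$, with $k=s$ and resolution $n^{-1/2}$. It has its own $\Lambda$, $\delta_n$ and $L_n$, which are used for refitting. It inherits (A1)–(A5) from the full model.

**Theorem 3.** *(Oracle property.) Assume (A1)–(A7) and $\tau_n+\sqrt{\Lambda/n}\ll\lambda\ll b_n$.*

*(i) $\hat S=S$ w.h.p.*

*(ii) If the oracle model satisfies (A6) and (A7), then the refitted estimator $\hat\zeta$ satisfies the conclusions of Theorem 2.*

*(iii) If the errors are conditionally sub-Gaussian with a uniform constant, then w.h.p. $\check\zeta$ has support $S$ and is the unique global minimizer of (4).*

Part (iii) is an analogue of results for linear models in [26]. When $\tau_n=n^{-1/2}$, it shows that the rescaled SCAD estimator satisfies (7) without refitting.

The order $\sqrt{\Lambda/n}$ cannot be lowered in general. With Gaussian errors, the $q$ models $\gamma_0=be_j$ have pairwise Kullback–Leibler divergence at most $Cnb^2$. Fano's inequality therefore rules out selection when $nb^2=o(\log q)$.

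To state the converse, we must exclude estimators that behave well only at one point. A *local perturbation with tolerance* $\kappa$ draws the covariates conditionally on a covariate event $E_n$ with $P(E_n)\ge1-\kappa$. Its errors satisfy (A3) with fixed constants. Its parameter $\alpha'=(\zeta',f')\in\Theta$ has $\zeta'$ vanishing off $S$ and satisfies

$$|\zeta'-\zeta_0|+\|(h_{\alpha'}-h_0)1_{E_n}\|=O(n^{-1/2}).$$

An estimator has the *stable oracle property* if there are $\kappa>0$ and $C_0$ such that two things hold under every such perturbation. First, it selects $S$ w.h.p. Second, for every $a$ as in Theorem 2, it satisfies (7), centered at $\zeta'$, for some statistic $\hat\sigma(a)$ that lies in $(0,C_0]$ w.h.p.

**Theorem 4.** *(Sharpness of the information condition.)*

*(i) Suppose the assumptions of Theorem 3(ii) hold. Suppose also that (A5) persists after conditioning on any covariate events of probability at least $1-c$. Then $\hat\zeta$ has the stable oracle property.*

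*(ii) Assume only (A1), (A2) and (A4). If (A7) fails in the oracle model, then no estimator has the stable oracle property, even if the errors are known to be $N(0,I)$.*

Given the other assumptions of part (i), condition (A7) for the oracle model is therefore necessary and sufficient for the stable oracle property. The proofs are in Section 8.

## 5. Algorithm and Tuning

**Step 0:** Compute $\tilde\alpha$ and $\tilde R$ from the first $2n_0$ subjects.

**Step 1:** On the remaining subjects, find $\mathcal K$ and compute $\Gamma$ and the weights $w_i$. Problem (2) is kernel ridge regression, with a Matérn kernel multiplied by $(1+u^2)(1+u'^2)$.

**Step 2:** Find $\hat S$ from (5), or from (4) if the errors are sub-Gaussian.

**Step 3:** Repeat Steps 0 and 1 on $\hat S$ with resolution $n^{-1/2}$, minimize (3), and rescale the index.

Steps 0 and 2 are exhaustive searches. Beyond Theorem 1, the proofs use only that the pilot lies in $\Theta$, is independent of the main sample and has the stated rate. Any other pilot with these properties can be substituted.

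For bounded index densities and nonsingular information, the choices $\delta_n=r_n^{1/d}$ and $L_n=\log n$ are admissible under (6). We do not study data-driven tuning.

## 6. An Application to Genotype Covariates

With a fixed number of discrete covariates, a single-index model is generally not identified [5]. Condition (A7) shows how the situation changes as their number grows.

Suppose $X_t=X$ at every visit, and that $X$ has independent, uniformly bounded coordinates with mean zero and variance one. Suppose $Z$ is independent of $X$, with $\operatorname{Var}(Z_1^{\mathrm T}v)\ge c|v|^2$ for sparse $v$. Let $\eta$ be a fixed nonperiodic function, so in particular it is not constant.

**Theorem 5.** *(Independent covariates.) Assume this design, (A1) and (A2), and let $\tau_n\to0$.*

*(i) If $\max_j|\beta_{0j}|^d=o(\tau_n)$, then (A5) and (A7) hold, and the index is spread at every scale $\delta_n\ge\tau_n^{1/d}$.*

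*(ii) Let the coordinates of $X$ be standardized copies of a fixed variable with values in $\{0,1,2\}$. Let $\beta_0\propto(4/3,1,\dots,1,0,\dots,0)$ have $p_s\to\infty$ nonzero entries. Then the oracle model satisfies (A7) if and only if $p_s/n^{1/d}\to\infty$.*

For example, take $d\ge3$, $q=0$, $k=p_s$ and $p$ polynomial in $n$, and assume (A3) and (A4). If the nonzero coefficients are comparable in size, the oracle property holds for

$$n^{1/d}\ll p_s\le n^{(d-1)/(2d-1)-c}.$$

At $p_s\asymp n^{1/d}$ selection remains consistent, but for the vector in (ii) no estimator has the stable oracle property.

## 7. Conclusion

Under the assumptions of Section 4, the oracle property in the longitudinal generalized partially linear single-index model needs two error moments and signals of the optimal order. Condition (A7) on the important variables decides whether its stable form is attainable. We do not claim that the growth limits in (6) are sharp, or that (A7) is necessary in unimportant directions. We have not obtained a polynomial-time procedure with the same guarantees.

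## 8. Technical Proofs

We use three standard facts. They follow from their unweighted versions, using a smooth cutoff for (F2) and (F3). In them, $m\ge2$.

**(F1)** *Sobolev embedding.* $|f(u)|+|\dot f(u)|+|\ddot f(u)|\le C(1+u^2)\|f\|_d$.

**(F2)** *Polynomial approximation* [12]. For disjoint intervals $J\subset[-2m,2m]$ of common length $\ell\le1$, there are polynomials $P_J$ of degree less than $\lceil d\rceil$ with
$$\sum_J\sup_J(|f-P_J|+\ell|\dot f-\dot P_J|)^2\le m^C\ell^{2d-1}\|f\|_d^2.$$

**(F3)** *Entropy* [6]. For $0<x\le1$, the ball $\{\|f\|_d\le1\}$ has an $x$-net in the supremum norm on $[-m,m]$ with log-cardinality at most $m^Cx^{-1/d}$.

Being spread passes to larger scales. It is also preserved by adding an $O_p(\delta_n)$ term, as one sees by enlarging each interval by a slowly diverging factor. Finally, (A6) implies $n^{-1/(2d)}\le\delta_n\le n^{-c}$ and $k\Lambda\le n^{1-c}$.

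### 8.1. Proof of Convergence Rate for Pilot Estimators

*Step 1: the predictor.* By (F3), $\log|\mathcal N|=\tilde O(nr_n^2)$. Put $\pi_\alpha=\mu(h_\alpha)-\mu(h_0)$. By (F1) and (A1), some $\alpha^*\in\mathcal N$ has $\|\pi_{\alpha^*}\|\le Cr_n$, and the $\pi_\alpha$ are uniformly sub-exponential. Hence $E|\pi_\alpha|^4\le C(\log n)^2\|\pi_\alpha\|^2+1/n$.

The loss difference $\Delta_\alpha=|\epsilon-\pi_{\alpha^*}|^2-|\epsilon-\pi_\alpha|^2$ therefore satisfies

$$E\Delta_\alpha=\|\pi_{\alpha^*}\|^2-\|\pi_\alpha\|^2,\qquad E\Delta_\alpha^2\le C(\log n)^2(\|\pi_{\alpha^*}\|^2+\|\pi_\alpha\|^2)+C/n.$$

Since $e^{\psi(x)}\le1+x+x^2/2$, for large $n$ we have

$$Ee^{\psi(\vartheta\Delta_\alpha)}\le\exp\{\vartheta(2\|\pi_{\alpha^*}\|^2-\|\pi_\alpha\|^2/2+1/n)\}.$$

Put $B=n_0\vartheta(2\|\pi_{\alpha^*}\|^2+1/n)+\log(n|\mathcal N|)$. By Markov's inequality and a union bound, with probability at least $1-1/n$,

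$$\Pi(\alpha^*,\alpha)\le B-n_0\vartheta\|\pi_\alpha\|^2/2\quad\text{for all }\alpha\in\mathcal N.$$

On this event, the definition of $\tilde\alpha$ gives $\Pi(\tilde\alpha,\alpha^*)\le B$. Since $\Pi$ is antisymmetric, $n_0\vartheta\|\pi_{\tilde\alpha}\|^2\le4B$. By (A4), $\|\tilde h-h_0\|=\tilde O_p(r_n)$.

*Step 2: the coefficients.* Let $\alpha_n=(\zeta_n,f_n)\in\Theta$ be deterministic, with $x_n=\|h_{\alpha_n}-h_0\|\to0$. Put $\Delta=\zeta_n-\zeta_0$, $\theta=|\Delta|$ and $g=\eta-f_n$. We claim that $\theta=O(x_n+\tau_n)$.

Otherwise $\theta\gg x_n+\tau_n$ along a subsequence, while $\theta\to0$ by (A5). Taylor's formula gives

$$h_{0t}-h_{\alpha_n,t}=g(U_t)-D_t\Delta+\dot g(U_t)X_t^{\mathrm T}\Delta_\beta+O_p(\theta^2),$$

so $g(U_t)=O_p(\theta)$. Lemma 2 below, at the scale $\delta'=\max(\delta_n,\theta^{1/d})$, gives $\dot g(U_t)=O_p(\delta'^{\,d-1})=o_p(1)$. Hence $D\Delta/\theta-g(U)/\theta\to0$ in probability.

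Also $\|g/\theta\|_d=o(1/\tau_n)$ and $\beta_0^{\mathrm T}\Delta/\theta=O(\theta)$. Projecting $\Delta/\theta$ off $\beta_0$ and normalizing shows that $\mathcal J_n(1/\tau_n)\to0$ along the subsequence. This contradicts (A7) and proves the claim.

*Step 3: conclusion.* Steps 1 and 2 give $|\tilde\zeta-\zeta_0|=\tilde O_p(r_n)$. By (F1) and (A1), $\|(\eta-\tilde\eta)(\tilde U)\|\le\|\tilde h-h_0\|+C|\tilde\zeta-\zeta_0|$. Given the pilot, the summands of $\tilde R$ are i.i.d. and uniformly integrable, with mean $R+o_p(1)$. The weak law of large numbers finishes the proof. □

For a scale $\delta$, write $f^\sharp(u)=\sup_{|u'-u|\le\delta}\{|f(u')|+\delta|\dot f(u')|\}$.

**Lemma 1.** *Let $\nu$ have total mass at most one, let $m\ge2$ and $3m^3\delta\le1$, and put $\mathcal K=\mathcal K(\nu,\delta,m)$. Let $B$ be the union of the cells of mass greater than $m\delta$, of which there are at most $1/(m\delta)$. Then*

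*(a) $\nu(\mathcal K^c)\le\nu(|u|>m-1)+\nu(B)+C/m$;*

*(b) for every $f$,*
$$\delta\sup_{\mathcal K}(f^\sharp)^2+\int_{\mathcal K}(f^\sharp)^2d\nu\le m^C\Big(\int_{\mathcal K}f^2d\nu+\delta^{2d}\|f\|_d^2\Big).$$

**Proof of Lemma 1.** The cells in $[-m,m]$ of mass below $\delta/m^2$ have total mass at most $2/m$. There are at most $2/(m^2\delta)$ blocks in $[-m,m]$, and the regular cells of each discarded one have mass at most $2\lceil d\rceil m\delta$. This proves (a).

For a retained block $J$, let $J^+$ be its union with its two neighbors. The $J^+$ split into three families of disjoint intervals. So (F2) gives polynomials $P_J$ whose errors $x_J=\sup_{J^+}(|f-P_J|+\delta|\dot f-\dot P_J|)$ satisfy $\sum_Jx_J^2\le m^C\delta^{2d-1}\|f\|_d^2$.

Each regular cell of $J$ contains a point at which $f^2\le m^2\delta^{-1}\int_{J\cap\mathcal K}f^2d\nu$. Taking every other regular cell gives $\lceil d\rceil$ such points, at least $\delta$ apart. Lagrange interpolation of $P_J$ at these points yields

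$$\sup_{J^+}(|f|+\delta|\dot f|)^2\le m^C\Big(\delta^{-1}\int_{J\cap\mathcal K}f^2d\nu+x_J^2\Big).$$

Multiply by $\delta$, sum over $J$, and use $\nu(J\cap\mathcal K)\le m^4\delta$ to obtain (b). □

**Lemma 2.** *Let $V_n=O_p(1)$ be spread at a scale $\delta\to0$. If deterministic functions $f_n$ satisfy $f_n(V_n)=O_p(x_n)$ and $\delta^d\|f_n\|_d=O(x_n)$, then $f_n^\sharp(V_n)=O_p(x_n)$.*

**Proof of Lemma 2.** Let $m\to\infty$ slowly. Apply Lemma 1 to the law of $V_n$ restricted to $\{|f_n|\le mx_n\}$. By (a), this measure gives $\mathcal K$ mass tending to one. By (b) and Markov's inequality, $f_n^\sharp(V_n)\le m^Cx_n$ w.h.p. The result follows because $m$ may diverge arbitrarily slowly. □

### 8.2. Proof of Asymptotic Normality for Oracle Estimators

From now on we condition on the first $2n_0$ subjects. We treat $(\tilde\alpha,\tilde R)$ as an arbitrary deterministic sequence obeying the bounds of Theorem 1. This is legitimate because those bounds hold on sets of probability tending to one.

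The matrices $\Omega_i$ have eigenvalues in $[c,C]$ on the retained visits. Hence (2) gives

$$N^{-1}\sum_i|w_i(v)|^2\le Cv^{\mathrm T}\Gamma v,\qquad \|f_v\|_d^2\le K_n^2\,v^{\mathrm T}\Gamma v. \tag{8}$$

Put $\xi_i=\tilde A_i^{-1}\epsilon_i$, $v=\Gamma_{SS}^{-1}a$ and $w_i=w_i(v)$. By Lemma 3 below, $|v|\le C$ and $a^{\mathrm T}v\ge c$ w.h.p. By Lemma 4 below,

$$a^{\mathrm T}(\check\zeta-\zeta_0)=\Psi(v)-v^{\mathrm T}\Gamma\zeta_0=N^{-1}\sum_iw_i^{\mathrm T}\xi_i+o_p(n^{-1/2}), \tag{9}$$

and the remainder is uniform over all unit $a\in\mathbb R^S$. Summing conditional variances over a basis gives $|\check\zeta-\zeta_0|^2=O_p(s/n)$.

For $a\perp\beta_0$, rescaling the index therefore changes the left side of (9) by $O_p(s/n)$. This is $o_p(n^{-1/2})$, since (A6) gives $r_n^2\le n^{-1/2-c}$.

Let $\sigma^2=N^{-1}\sum_iw_i^{\mathrm T}\operatorname{Cov}(\xi_i\mid X_i,Z_i)w_i$. By (A3), it is of the same order as $N^{-1}\sum_i|w_i|^2$, which is at most $C$ by (8).

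For a lower bound, put $v'=v-(\tilde\beta^{\mathrm T}v)\tilde\beta$. Since $a^{\mathrm T}\tilde\beta\to0$, we have $|v'|\ge a^{\mathrm T}v'\ge c$. Lemma 3 and the Cauchy–Schwarz inequality then give

$$c\le v'^{\mathrm T}\Gamma v'=N^{-1}\sum_iw_i^{\mathrm T}\tilde D_iv\le C\Big(N^{-1}\sum_i|w_i|^2\Big)^{1/2}.$$

Thus $c\le\sigma\le C$ w.h.p.

Next, $\max_i|\tilde D_iv|=\tilde O_p(\sqrt s)$ by (A1). Also $\int_{\mathcal K}f_v^2d\hat\nu\le C$ w.h.p., by (2) and Lemma 3(a). Lemma 1(b) and (8) give

$$\sup_{\mathcal K}f_v^2=\tilde O_p(\delta_n^{-1}+n\delta_n^{2d-1})=o_p(n).$$

Hence $\max_i|w_i|^2=o_p(n)$. Given the covariates, (A3) now implies Lindeberg's condition for the sum in (9). It also implies the weighted weak law $N^{-1}\sum_i(w_i^{\mathrm T}\xi_i)^2=\sigma^2+o_p(1)$. By Lemma 4 we may replace $\xi_i$ by $y_i$ here, so $\hat\sigma^2(a)=\sigma^2+o_p(1)$. Since $N/n\to1$, (7) follows.

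Finally, suppose the additional assumptions hold. By Lemma 4, the retained block of $\operatorname{Cov}(\xi_i\mid X_i,Z_i)$ differs from the inverse of the retained block of $\Omega_i$ by $o_p(1)$, uniformly in $i$. Thus

$$\sigma^2\le\{1+o_p(1)\}v^{\mathrm T}\Gamma v=\{1+o_p(1)\}a^{\mathrm T}\Gamma_{SS}^{-1}a.$$

Lemma 3(c) gives the stated bound. □

**Lemma 3.** *Under (A1)–(A7), the following hold.*

*(a) W.h.p., $N^{-1}\sum_{i,t}(\tilde D_{it}v)^21(|\tilde U_{it}|\le m)\le C|v|^2$ for all sparse $v$.*

*(b) W.h.p., $c|v|^2\le v^{\mathrm T}\Gamma v\le C|v|^2$ for all $v$ with at most $2k$ nonzero entries.*

*(c) $\Gamma_{SS}\succeq\mathcal I+\beta_0\beta_0^{\mathrm T}-o_p(1)I$.*

**Proof of Lemma 3.** For a sparse unit vector $v$, the variable $\tilde D_tv\,1(|\tilde U_t|\le m)$ has bounded second moment and sub-Gaussian norm $\tilde O(1)$. Since $k\Lambda\le n^{1-c}$, Bernstein's inequality on a $1/4$-net for each support proves (a). Taking $f=0$ in (2) then gives the upper bound in (b), for all sparse $v$. The lower bounds take four steps.

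*Step 1: few visits are trimmed.* We have $\tilde U_t-U_t=\tilde O_p(r_n)=o_p(\delta_n)$, so $\tilde U_t$ is spread at scale $\delta_n$. Let $\bar\nu=E\hat\nu$. Summing over the cells that meet $[-m,m]$,

$$E\sum_I|\hat\nu(I)-\bar\nu(I)|\le C\sqrt{m/(N\delta_n)}\to0.$$

Unions of at most $1/(m\delta_n)$ cells have $\bar\nu$-mass tending to zero uniformly. Lemma 1(a) therefore gives $\hat\nu(\mathcal K^c)=o_p(1)$.

*Step 2: passage to the population.* Let $v$ range over unit vectors orthogonal to $\tilde\beta$ with at most $3k$ nonzero entries. By (8), $\|f_v\|_d\le CK_n$ for all such $v$ w.h.p. Put $\tilde\Omega=\tilde A^{1/2}\tilde R^{-1}\tilde A^{1/2}$, fix $G\ge1$, and let

$$\phi(v,f)=\min\{G,|\tilde Dv-f(\tilde U)|_{\tilde\Omega}^2\}\,1(\max_t|\tilde U_t|\le m).$$

Subjects with no trimmed visit have $\Omega_i=\tilde\Omega_i$. Hence

$$v^{\mathrm T}\Gamma v\ge N^{-1}\sum_i\phi_i(v,f_v)-GT\hat\nu(\mathcal K^c).$$

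Approximate $v$ within $1/m$ on the same support. Approximate any $f$ with $\|f\|_d\le CK_n$ within $1/m$ on $[-m,m]$. The truncated loss is Lipschitz, so by (a) the sample and population means of $\phi$ change by $O(1/m)$.

By (F3), the resulting net has log-cardinality $\tilde O(k\Lambda+K_n^{1/d})=o(N)$. Hoeffding's inequality and a union bound give, uniformly in $v$,

$$v^{\mathrm T}\Gamma v\ge E\min\{G,|\tilde Dv-f_v(\tilde U)|_{\tilde\Omega}^2\}-o_p(1). \tag{10}$$

The expectation is over a new subject. Since (10) holds for each $G$, it also holds for some sequence $G_n\to\infty$.

*Step 3: return to the true index.* By (10), w.h.p. every pair $(v,f_v)$ lies in the deterministic set $\mathcal P_n$ of pairs satisfying

$$\|f\|_d\le CK_n,\qquad E\min\{G_n,|\tilde Dv-f(\tilde U)|_{\tilde\Omega}^2\}\le C.$$

Along any sequence from $\mathcal P_n$ we have $f(\tilde U_t)=O_p(1)$. Lemma 2, with $x_n=K_n\delta_n^d\ge1$, gives $f^\sharp(\tilde U_t)=O_p(K_n\delta_n^d)$. By the mean value theorem and (A6),

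$$f(\tilde U_t)-f(U_t)=\tilde O_p(K_n\delta_n^{d-1}r_n)=o_p(1).$$

Lemma 2 applied to $\eta-\tilde\eta$ similarly gives $\dot{\tilde\eta}(\tilde U_t)-\dot\eta(U_t)=o_p(1)$. So $\tilde Dv-Dv=o_p(1)$, and also $\tilde\Omega-\Omega_0=o_p(1)$. The sequence was arbitrary, so bounded convergence turns (10) into

$$v^{\mathrm T}\Gamma v\ge E\min\{G,|Dv-f_v(U)|_{\Omega_0}^2\}-o_p(1) \tag{11}$$

for each fixed $G$, uniformly in $v$.

*Step 4: conclusion.* If $v^{\mathrm T}\Gamma v\le1$, then $\|f_v\|_d\le K_n$ by (8). Moreover, $v$ is within $o(1)$ of a sparse unit vector orthogonal to $\beta_0$. So (11) with $G=1$ gives $v^{\mathrm T}\Gamma v\ge c\mathcal J_n(K_n)-o_p(1)$, which is bounded away from zero by (A7).

A general $v$ with at most $2k$ nonzero entries can be written as $v'+(\tilde\beta^{\mathrm T}v)\tilde\beta$, where $v'\perp\tilde\beta$ has at most $3k$ nonzero entries. Then

$$v^{\mathrm T}\Gamma v=v'^{\mathrm T}\Gamma v'+(\tilde\beta^{\mathrm T}v)^2,$$

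which proves (b). For (c), apply (11) and Lemma 5 to $v'/|v'|$ and let $G\to\infty$. Then use $|\tilde\beta-\beta_0|\to0$ and $\mathcal I\beta_0=0$. □

**Lemma 4.** *Under (A1)–(A7), both $h_{0it}-\tilde h_{it}$ and $y_{it}-\xi_{it}$ are $o_p(1)$ uniformly over the retained visits. Moreover, uniformly in $v$,*

$$\Psi(v)=v^{\mathrm T}\Gamma\zeta_0+N^{-1}\sum_iw_i(v)^{\mathrm T}\xi_i+B(v),\qquad |B(v)|\le o_p(\tau_n)(v^{\mathrm T}\Gamma v)^{1/2},$$

*where $B$ depends only on the pilot and the covariates.*

**Proof of Lemma 4.** Put $g=\eta-\tilde\eta$ and $\Delta=\zeta_0-\tilde\zeta$. Markov's inequality gives $\int g^2d\hat\nu=\tilde O_p(r_n^2)$. Since $r_n\le\delta_n^d$, Lemma 1(b) gives

$$\sup_{\mathcal K}g^2=\tilde O_p(\delta_n^{2d-1}),\qquad \int_{\mathcal K}\dot g^2d\hat\nu=\tilde O_p(\delta_n^{2d-2}). \tag{12}$$

By (A1), uniformly over the sample, $U_{it}$ and $\tilde U_{it}$ are $\tilde O_p(1)$, while $X_{it}^{\mathrm T}\Delta_\beta$ and $Z_{it}^{\mathrm T}\Delta_\gamma$ are $\tilde O_p(r_n)$. So $h_{0it}-\tilde h_{it}=g(\tilde U_{it})+\tilde O_p(r_n)$. The first assertion follows from (12) and (A4).

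Now expand $\mu$ at $\tilde h_{it}$ and $\eta$ at $\tilde U_{it}$, and use $\tilde\beta^{\mathrm T}\Delta=-|\Delta_\beta|^2/2$. This gives $y=\xi+\tilde D\Delta+g(\tilde U)+\varrho$, where uniformly

$$|\varrho_{it}|\le\tilde O_p(1)\{r_n|\dot g(\tilde U_{it})|+r_n^2+g(\tilde U_{it})^2\}.$$

Taking $f=0$ in (2) and using (12), we get $\langle\varrho,\varrho\rangle^{1/2}=\tilde O_p(\delta_n^{d-1}r_n)=o_p(\tau_n)$. Taking $f=g$, we get $\langle g(\tilde U),g(\tilde U)\rangle^{1/2}\le2M/K_n=o(\tau_n)$.

The stated identity holds with

$$B(v)=\langle\tilde Dv,g(\tilde U)+\varrho\rangle-(\tilde\beta^{\mathrm T}v)(\tilde\beta^{\mathrm T}\Delta).$$

Its bound follows from the Cauchy–Schwarz inequality. □

**Lemma 5.** *Assume (A1) and (A2), and let $\Omega$ be a random matrix with eigenvalues in $[c,C]$. For large $G$, every sparse unit vector $v$ and every measurable $f$,*

$$E\min\{G,|Dv-f(U)|_\Omega^2\}\ge\inf_{f'}E|Dv-f'(U)|_\Omega^2-C(\log G)^{-1/2}.$$

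**Proof of Lemma 5.** The infimum is at most $C$, so we may assume that the left side is too. Then $F=|Dv|+|f(U)|$ satisfies $E\min(G,F^2)\le C$. Hence $\int_1^{G^{1/4}}xP(F>x)\,dx\le C$, and some $x\in[1,G^{1/4}]$ has $x^2P(F>x)\le C/\log G$.

Take $f'=f\,1(|f|\le x)$. On $\{F\le x\}$ its loss equals the truncated loss of $f$. On $\{F>x\}$ its loss is at most $C(x^2+|Dv|^2)$. Since $E|Dv|^4\le C$, this event contributes at most $C(\log G)^{-1/2}$. □

### 8.3. Proof of the Oracle Property in Ultra-High Dimension

We condition also on the covariates, on the event where the bounds of Lemmas 3 and 4 hold.

*Part (i).* Among the triples $(S',J,u)$ in (5), we need only two kinds:

- those with $S'=S$;
- those with $S'\ne S$, $|S'|\le s$ and $J=S\setminus S'$.

For the second kind, $|S'\setminus S|\le|J|$. So at most $e^{Cl\Lambda}$ triples of either kind have $|J|=l$.

For each of them, $v=v(S',u)$ satisfies $(\Gamma v)_{S'}=0$ and $v^{\mathrm T}\Gamma v\le u^{\mathrm T}\Gamma u\le C$. By (8), (A3) and Lemma 4,

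$$N^{-1}\sum_iE\{w_i(v)^{\mathrm T}y_i\}^2\le C.$$

Clipping $z$ at level $x$ changes it by at most $z^2/x$. So the conditional means of $\Psi_l(v)$ and $\Psi(v)$ differ by at most $C\sqrt{l\Lambda/n}$.

For $G\ge1$, Bernstein's inequality shows that $\Psi_l(v)$ is within $CG\sqrt{l\Lambda/n}$ of its mean, except with probability $2e^{-Gl\Lambda}$. Summed over the triples and over $l$, these probabilities are arbitrarily small when $G$ is large. With Lemma 4, we obtain uniformly

$$l^{-1/2}|\Psi_l(v)-v^{\mathrm T}\Gamma\zeta_0|=O_p(\sqrt{\Lambda/n}+\tau_n)=o_p(\lambda). \tag{13}$$

For the first kind, $v^{\mathrm T}\Gamma\zeta_0=0$. Hence $Q^*(S)\le\lambda^2$ w.h.p.

For the second kind,

$$v^{\mathrm T}\Gamma\zeta_0=u^{\mathrm T}(\Gamma_{JJ}-\Gamma_{JS'}\Gamma_{S'S'}^{-1}\Gamma_{S'J})\zeta_{0J}.$$

This Schur complement has eigenvalues at least $c$ by Lemma 3(b). So some $u\in\mathcal U_J$ makes the right side at least $cb_n\sqrt l/2$. By (13), w.h.p. $Q^*(S')>\lambda^2$ for every $S'\ne S$ with $|S'|\le s$. Thus $\hat S=S$.

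*Part (ii).* On $\{\hat S=S\}$, the refitted estimator and its variance estimator are those of the oracle model. Theorem 2 applies to that model.

*Part (iii).* Put $v_j=\Gamma_{SS}^{-1}e_j$ for $j\in S$, and $v_j=v(S,e_j)$ otherwise. Sub-Gaussianity, (8) and Lemma 4 give

$$\lambda_0:=\max_j|\Psi(v_j)-v_j^{\mathrm T}\Gamma\zeta_0|=O_p(\sqrt{\Lambda/n}+\tau_n)=o_p(\lambda).$$

For $j\in S$ this gives $|\check\zeta_j-\zeta_{0j}|\le\lambda_0$, so $|\check\zeta_j|\ge b_n/2$ w.h.p. For $j\notin S$ it gives $|\partial_jQ_n(\check\zeta)|=2|\Psi(v_j)|\le2\lambda_0$.

For any feasible $\check\zeta+\Delta$, Lemma 3(b) therefore bounds $Q_P(\check\zeta+\Delta)-Q_P(\check\zeta)$ below by

$$\sum_{j\notin S}\{c\Delta_j^2-2\lambda_0|\Delta_j|+q_\lambda(|\Delta_j|)\}+\sum_{j\in S}\{c\Delta_j^2+q_\lambda(|\check\zeta_j+\Delta_j|)-q_\lambda(|\check\zeta_j|)\}.$$

In the first sum, $2\lambda_0|\Delta_j|$ is dominated by the penalty if $|\Delta_j|\le\lambda$, and by the square otherwise. In the second sum, the penalty is unchanged if $|\Delta_j|\le b_n/4$, and otherwise $c\Delta_j^2\gg\lambda^2$. So every term with $\Delta_j\ne0$ is positive, and $\check\zeta$ is the unique minimizer. □

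### 8.4. Proof of Sharpness of the Information Condition

*Part (i).* Conditioning on $E_n$ preserves (A1) and (A6), and lowers $\mathcal J_n$ by at most $\kappa$. For small $\kappa$, conditions (A5) and (A7) therefore persist at $(\zeta_0,\eta)$, in both the full and the oracle model, with the same $K_n$.

Step 1 of Section 8.1 applies at the true parameter $\alpha'$. It gives $\|\tilde h-h_{\alpha'}\|=\tilde O_p(r_n)$, and hence $\|\tilde h-h_0\|=\tilde O_p(r_n)$. Step 2 is deterministic, so the bounds of Theorem 1 hold relative to both parameters.

Lemma 3 involves only the pilot and the covariates, and so it remains valid. Lemma 4 and the proofs of Theorems 2 and 3 then apply with $\alpha'$ as the truth. In the proof of (7), orthogonality is replaced by $a^{\mathrm T}\beta'=O(n^{-1/2})$, which changes none of the bounds. The upper bound on $\hat\sigma(a)$ depends only on the constants in the assumptions.

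*Part (ii).* Suppose that an estimator $\hat\zeta$ has the property, with constants $\kappa$ and $C_0$. Fix $0<x<\min(\kappa,1/2)$. Since (A7) fails, there is an $L$ such that, along a subsequence, some unit $v\in\mathbb R^S$ orthogonal to $\beta_0$ and some $f$ satisfy

$$\|f\|_d\le L\sqrt n,\qquad E\min(1,|Dv-f(U)|^2)\le x.$$

Let $E_n=\{|Dv-f(U)|\le1\}$. Then $P(E_n)\ge1-x$ and $\|\{Dv-f(U)\}1_{E_n}\|^2\le x$.

For $0<t<1/L$, put $\theta=t/\sqrt n$. Draw the covariates conditionally on $E_n$, let the errors be $N(0,I)$, and consider two parameters:

$$\alpha_1=(\zeta_0,\ \eta+\theta f),\qquad \alpha_2=\Big(\Big(\frac{\beta_0+\theta v_\beta}{|\beta_0+\theta v_\beta|},\ \gamma_0+\theta v_\gamma\Big),\ \eta\Big).$$

Both lie in $\Theta$ by (A2). Their predictors are $h_0+\theta f(U)$ and $h_0+\theta Dv+O(\theta^2)$, with the remainder measured in $L^2$. On $E_n$ we have $|f(U)|\le1+|Dv|$, so both are local perturbations.

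The Kullback–Leibler divergence between the two samples is at most $Cn(\theta^2x+\theta^4)$. By Pinsker's inequality, their total variation distance is at most $Ct\sqrt x+o(1)$, where $C$ does not depend on $x$, $L$ or $t$.

The values of $v^{\mathrm T}\zeta$ under the two parameters differ by $\theta\{1+o(1)\}$. Consider the event $\{v^{\mathrm T}(\hat\zeta-\zeta_0)\le0\}$. Its probability tends to $1/2$ under $\alpha_1$. Under $\alpha_2$ its limit superior is at most $\Phi(-t/C_0)$, where $\Phi$ is the standard normal distribution function. Hence

$$1/2-\Phi(-t/C_0)\le Ct\sqrt x.$$

Dividing by $t$ and letting $t\to0$ gives $1\le\sqrt{2\pi}\,C_0C\sqrt x$. This is false for small $x$. □

### 8.5. Proof for Independent Covariates

Write $U=X^{\mathrm T}\beta_0$, and let $\varphi_j$ be the characteristic function of the coordinate $X_j$.

*Step 1: asymptotic independence.* The function $\varphi_j(a+b)-\varphi_j(a)\varphi_j(b)e^{-ab}$ vanishes on both axes, and its mixed derivative vanishes at the origin. On bounded sets it is therefore at most $C|ab|(|a|+|b|)$ in modulus.

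Let $w\perp\beta_0$ with $|w|\le1$. Put $a=x\beta_{0j}$ and $b=yw_j$, and multiply over $j$. The errors sum to $O(\max_j|\beta_{0j}|)$, partial products are bounded by $e^{|xy|}$, and the exponential factors multiply to one. Hence

$$Ee^{ixU+iyX^{\mathrm T}w}-e^{-x^2/2}Ee^{iyX^{\mathrm T}w}\to0.$$

So every subsequential weak limit $(N_0,W)$ of $(U,X^{\mathrm T}w)$ has independent components, with $N_0\sim N(0,1)$. By uniform integrability, $EW=0$ and $EW^2=\lim|w|^2$.

*Step 2: condition (A5).* Let $\|h_{\alpha_n}-h_0\|\to0$. Independence of $Z$ and $X$ gives $|\gamma_n-\gamma_0|\to0$. Write $\beta_n=\rho_n\beta_0+w$ with $w\perp\beta_0$.

Along a subsequence, $\rho_n\to\rho$, Step 1 applies, and $f_n\to f$ locally uniformly by (F1). Then $f(\rho N_0+W)=\eta(N_0)$ almost surely.

If $\rho<1$, the support of $W$ has two distinct points $w_1,w_2$. By continuity, $f(\rho u+w_1)=\eta(u)=f(\rho u+w_2)$ for all $u$. This makes $\eta$ constant if $\rho=0$ and periodic otherwise. So $\rho=1$, which proves (A5).

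*Step 3: a smoothed index.* For some $c_1>0$ and all $|a|\le c_1$, we have $|\varphi_j(a)|\le e^{-a^2/4}$ and $|\dot\varphi_j(a)|\le|a|$. Put $\omega=c_1/\max_j|\beta_{0j}|$. For $|x|\le\omega$ and unit $w\perp\beta_0$, it follows that

$$|Ee^{ixU}|\le e^{-x^2/4},\qquad |E(X^{\mathrm T}w\,e^{ixU})|\le C|x|e^{-x^2/4}.$$

The second expectation tends to zero for each $x$, by Step 1.

Let $V=U+\chi/\omega$, where $\chi$ is an independent variable with characteristic function $(1-|x|)_+$. By Fourier inversion, $V$ has a uniformly bounded density. So $U$ is spread at scale $1/\omega$, and hence at every scale $\delta_n\ge\tau_n^{1/d}$.

Fourier inversion and dominated convergence also show that the signed measure $E\{X^{\mathrm T}w\,1(V\in\cdot)\}$ has a density tending to zero uniformly.

*Step 4: condition (A7).* Choose $L_n\to\infty$ with $\delta'=(\tau_n/L_n)^{1/d}\gg1/\omega$. If (A7) fails, then along a subsequence there are sparse unit vectors $v\perp\beta_0$ and functions $f$ with

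$$\|f\|_d\le\delta'^{\,-d},\qquad \dot\eta(U)X^{\mathrm T}v_\beta+Z_1^{\mathrm T}v_\gamma-f(U)=o_p(1).$$

Subtracting the same expression with an independent copy of $Z_1$ shows that $|v_\gamma|\to0$. Put $w=v_\beta/|v_\beta|$. Lemma 2 at scale $\delta'$ gives $f(V)-f(U)=O_p\{1/(\omega\delta')\}=o_p(1)$. Hence $\dot\eta(V)X^{\mathrm T}w-f(V)=o_p(1)$.

Take a compact interval $I$ of positive length on which $\dot\eta$ does not vanish, and let $\phi=1_I\operatorname{sign}(f/\dot\eta)$. We have $0\le|x|-x\operatorname{sign}(y)\le2\min(|x|,|x-y|)$. Uniform integrability therefore gives

$$E\{|X^{\mathrm T}w|1_I(V)\}-E\{X^{\mathrm T}w\,\phi(V)\}\to0.$$

The second term tends to zero by Step 3. By Step 1, the first tends along a further subsequence to $E|W|\,P(N_0\in I)>0$. This contradiction proves part (i).

*Step 5: part (ii).* Sufficiency follows from part (i). For necessity, pass to a subsequence on which $p_s=O(n^{1/d})$. In terms of the genotypes $G_j\in\{0,1,2\}$,

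$$U=u_n+\ell\Big(G_1/3+\sum_{j\le p_s}G_j\Big),\qquad \ell\asymp p_s^{-1/2},$$

for a constant $u_n$. The fractional part of $(U-u_n)/\ell$ determines $G_1$. Hence $X_1=F\{(U-u_n)/\ell\}$ for a fixed smooth function $F$ of period one.

Let $v$ be the normalized projection of $e_1$ off $\beta_0$, so that $X^{\mathrm T}v=X_1+o_p(1)$. For a smooth, compactly supported function $\eta^*$, put $f(u)=\eta^*(u)F\{(u-u_n)/\ell\}$. Interpolation between $L^2$ and $H^{\lceil d\rceil}$ gives $\|f\|_d=O(\ell^{-d})=O(\sqrt n)$. Also

$$D_tv-f(U)=(\dot\eta-\eta^*)(U)X_1+o_p(1).$$

Since $U\xrightarrow{d}N_0$, choosing $\eta^*$ close to $\dot\eta$ on a large interval makes $\limsup_nE\min(1,|Dv-f(U)|^2)$ arbitrarily small. Thus (A7) fails. □
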